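\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Noise Threshold for Optimizing\\ Linear Graph Convolutional Deep Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep kernel machines (DKMs) are infinite-width models whose learned representations maximize an explicit objective.
For a linear graph convolutional DKM without observation noise, \citet{anson} found the maximizer in closed form.
We determine how much Gaussian observation noise can be added before the problem becomes intractable.
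We consider $L\ge2$ linear hidden layers of equal width, and assume that the neural network Gaussian process (NNGP) kernel has smallest eigenvalue $\kappa_{\min}>0$.
There is an explicit constant $\theta$, depending only on depth and relative width, such that for noise variance $\sigma^2<\theta\kappa_{\min}$ the objective has exactly one stationary point, whatever the graph and labels.
Gradient descent then approximates the optimum in polynomially many steps on polynomially scaled data.
Conversely, take any efficiently constructible family of graphs and inputs whose NNGP spectra stay in a compact subset of $(0,\infty)$ and converge to a distribution other than a point mass.
If $\sigma^2$ exceeds $\theta$ times the lower edge of that distribution, it is NP-hard to approximate the optimum to within a small constant per node, for worst-case real labels with as many output channels as nodes.
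The two bounds meet on families as simple as disjoint edges with one-hot inputs.
\end{abstract}

\section{Introduction}
Infinite-width limits are useful because they turn questions about neural networks into questions about kernels.
In the neural network Gaussian process (NNGP) limit, the kernel is given by a recursion that never sees the labels~\citep{lee,niu}.
Deep kernel machines (DKMs) restore the dependence on labels~\citep{yang}.
The price is that the kernels are no longer given by a recursion.
They are the global maximizer of a non-concave objective.

Can this maximizer be computed?
The evidence so far is encouraging.
\citet{yang} proved that the objective is unimodal for a linear kernel, and reported that nonlinear DKMs reach the same solution from very different initializations.
\citet{anson} introduced graph convolutional DKMs and solved the linear case in closed form for every invertible normalized adjacency matrix.
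Their formula suggests that the graph adds no computational difficulty.

Both analytic results, however, set the observation noise to zero, although the DKM regression likelihood contains a noise term $\sigma^2I$.
On a graph this term matters.
Without noise, the graph convolutions can be removed by a change of variables.
With noise, the same change of variables turns $\sigma^2I$ into an anisotropic matrix that need not commute with the label kernel.

We show that tractability survives up to an explicit noise level and fails immediately beyond it.
Let $\kappa_{\min}>0$ be the smallest eigenvalue of the graph convolutional NNGP kernel.
For linear graph convolutional DKMs with $L\ge2$ hidden layers of equal width, we prove the following.
\begin{itemize}
\item There is an explicit $\theta$ such that, when $\sigma^2<\theta\kappa_{\min}$, the objective has a unique stationary point for all labels. Gradient descent approximates the optimum efficiently on polynomially scaled data. When $\sigma^2>\theta\kappa_{\min}$, uniqueness fails for some labels on every graph (Theorem~\ref{thm:easy}).
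\item The same $\theta$ is a computational threshold. On efficiently constructible, well-conditioned families with a non-degenerate limiting NNGP spectrum, approximating the optimum to a constant per node is NP-hard once $\sigma^2$ exceeds $\theta$ times the lower spectral edge (Theorem~\ref{thm:hard}). The graphs and inputs are prescribed. Only the labels, which have as many channels as there are nodes, are adversarial.
\item With one-hot inputs, we obtain the exact threshold for disjoint edges and for cycles with sufficient self-weight (Corollary~\ref{cor:ex}). It decays exponentially with depth. If the graph convolution is removed, the same problem is easy at every noise level.
\end{itemize}
For two hidden layers and the widths used in the closed form of \citet{anson}, the constant is $\theta=(477+228\sqrt6)/16\approx64.72$.

\section{Related Work}
The closest results are the noise-free solutions of \citet{yang} and \citet{anson}, which build on the analysis of deep linear networks by \citet{aitchison}.
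In these works the hidden Gram matrices interpolate geometrically between the input and label kernels.
Lemma~\ref{lem:reduce} is their argument, applied to all hidden layers but the last.
We are not aware of an earlier uniqueness threshold or hardness result for the DKM objective with noise.

Bayesian deep linear networks have a large literature of their own~\citep{li,hanin,bassetti}, which \citet{fischer} connect to DKMs.
\citet{li} note that with several outputs and positive temperature, their saddle-point equations no longer separate into one equation per eigenvalue.
Our lower bound shows that the analogous difficulty for DKMs is intrinsic, unless $\mathrm{P}=\mathrm{NP}$.

For linear networks trained with weight decay, \citet{ziyin} found a first-order phase transition when there are at least two hidden layers.
The double well in Lemma~\ref{lem:scalar} is a DKM counterpart of that phenomenon.
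\citet{chen} classify the critical points of the weight decay objective for orthogonal inputs.
That objective lacks the log-determinant terms of the DKM, which are responsible for our positive threshold.

Quadratic optimization over subspaces is NP-hard in general~\citep{lai}, as are structured problems such as unbalanced Procrustes~\citep{shu}.
\citet{briet} prove constant-factor hardness for the non-commutative Grothendieck problem.
Our reduction needs constant-gap hardness for one particular cost, a squared commutator plus a linear term, with coefficients of bounded operator norm.
A cost of this form is studied at fixed rank by \citet{ayral}.
We prove the required hardness from Max-Cut.
One step uses the known idea of building quantum expanders from representations of expanding groups~\citep{harrow}.

\section{Background}
We recall the linear graph convolutional DKM and its noise-free solution.
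We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[X,X']=XX'-X'X$.

\subsection{Linear Graph Convolutional Deep Kernel Machines}
The data are a graph on $P$ nodes with symmetric normalized adjacency $\hat A$, an input Gram matrix $G^0$, and labels $Y\in\mathbb R^{P\times\nu_{L+1}}$ with columns $y_j$.
The label kernel is $G^{L+1}=YY^T/\nu_{L+1}$.
As in the linear analysis of \citet{anson}, we assume throughout that $\hat A$ is invertible and $G^0\succ0$.
They obtain invertibility by using $\hat A_\lambda=\lambda I+(1-\lambda)\hat A_0$, where $\hat A_0$ is the normalized adjacency of \citet{kipf}.

All hidden layers have the same relative width, or regularization strength, $\nu$.
Put $\rho=\nu/\nu_{L+1}$.
The objective per output channel is a function of positive definite matrices $G^1,\dots,G^L$,
\begin{equation}\label{eq:obj}
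\cL=\frac1{\nu_{L+1}}\sum_j\log\mathcal N\big(y_j;0,\hat AG^L\hat A+\sigma^2I\big)
-\rho\sum_{\ell=1}^L\mathrm{D_{KL}}\big(\mathcal N(0,G^\ell)\,\|\,\mathcal N(0,\hat AG^{\ell-1}\hat A)\big).
\end{equation}
We denote its maximum by $\cL^*$.
When all the KL terms vanish, the noiseless output covariance is the NNGP kernel,
\[
K=\hat A^{L+1}G^0\hat A^{L+1}.
\]
Its smallest eigenvalue is $\kappa_{\min}$.

\subsection{The Noise-Free Solution}
It is convenient to measure everything relative to $K$.
Define
\begin{equation}\label{eq:white}
S_\ell=K^{-1/2}\hat A^{L+1-\ell}G^\ell\hat A^{L+1-\ell}K^{-1/2},\qquad
B=K^{-1/2}G^{L+1}K^{-1/2},\qquad N=\sigma^2K^{-1},
\end{equation}
so that $S_0=I$.
The closed form of \citet{anson} covers $\sigma=0$ and $\rho=1$.
In these variables it reads $S_\ell=B^{\ell/(L+1)}$.
From now on $\sigma>0$ and $L\ge2$.

\section{Methods}
We first reduce Eq.~\eqref{eq:obj} to a problem in one matrix.
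We then read off a candidate threshold from the case of a single node.
Both lemmas are proved in Appendix~\ref{app:prelim}.

\subsection{Reduction to a Single Gram Matrix}
Let $\alpha=1/L$ and $r(s)=\rho\,(Ls^\alpha-\log s-L)$.
For $S\succ0$, define
\begin{equation}\label{eq:E}
\cE(S;N,B)=\Tr r(S)+\log\det(S+N)+\Tr B(S+N)^{-1},\qquad V(N,B)=\min_{S\succ0}\cE(S;N,B).
\end{equation}
The sublevel sets of $\cE$ are compact, because $r\ge0$ diverges at $0$ and $\infty$ and the other terms are bounded below.

\begin{lemma}\label{lem:reduce}
The stationary points of $\cL$ are exactly the points $S_\ell=S^{\ell/L}$ for which $S$ is stationary for $\cE$.
For every $S\succ0$, the choice $S_\ell=S^{\ell/L}$ maximizes $\cL$ subject to $S_L=S$, and gives $-2\cL=\cE(S;N,B)+\log\det(2\pi K)$.
\end{lemma}

\subsection{The Threshold}
For one node, $\cE$ becomes $e_b(s)=r(s)+\log(s+n)+b/(s+n)$.
Its derivative is $(\beta(s)-b)/(s+n)^2$, where
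\begin{equation}\label{eq:beta}
\beta(s)=t+t^2r'(s),\qquad \beta'(s)=1+2t\,r'(s)+t^2r''(s),\qquad t=s+n.
\end{equation}
Thus $\beta(s)$ is the label strength at which $s$ is stationary.
Where $r''<0$, the derivative $\beta'$ is negative exactly when $t$ exceeds the positive root of the quadratic in Eq.~\eqref{eq:beta}.
This suggests the definition
\begin{equation}\label{eq:theta}
\theta=\theta(\rho,L)=\inf_{s:\,r''(s)<0}\left\{\frac{r'(s)+\sqrt{r'(s)^2-r''(s)}}{-r''(s)}-s\right\}.
\end{equation}
Appendix~\ref{app:theta} shows that
\begin{equation}\label{eq:thetaval}
1\le\theta(\rho,L)\le63+9\sqrt{L/\rho},\qquad \theta(1,2)=\tfrac1{16}\big(477+228\sqrt6\big).
\end{equation}

\begin{lemma}\label{lem:scalar}
\emph{(a)} If $0<n<\theta$, then $\beta'(s)>0$ whenever $\beta(s)\ge0$.

\emph{(b)} If $n>\theta$, there is $b>0$ for which $e_b$ has exactly two global minimizers $s_0<s_1$. They satisfy $\beta'(s_0)>0$, $\beta'(s_1)>0$ and $r''(s_1)<0$.
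\end{lemma}

\section{Analysis of Linear Graph Convolutional Deep Kernel Machines with Noise}
There are two reasons why the one-node threshold might say little about large graphs.
Non-commuting $N$ and $B$ might create spurious optima before $\|N\|$ reaches $\theta$.
In the other direction, several optima need not make a problem hard.
We address these in turn.

\subsection{Below the Threshold}
\begin{theorem}\label{thm:easy}
Fix $L\ge2$ and $\rho>0$. Let $\hat A$ be symmetric and invertible, $G^0\succ0$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $\sigma^2<\theta\kappa_{\min}$, then for every $Y$ the objective $\cL$ has exactly one stationary point, which is its global maximizer.
\item[(b)] Under the same condition, the gradient descent procedure of Appendix~\ref{app:gd} finds Gram matrices with $\cL\ge\cL^*-\eps$. The number of steps is polynomial in $P$, $1/\eps$, $\|K\|/\sigma^2$ and $\|G^{L+1}\|/\kappa_{\min}$.
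\item[(c)] If $\sigma^2>\theta\kappa_{\min}$, there is a rank-one label kernel for which $\cL$ has more than one stationary point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:easy}.
It does not rely on convexity.
At a stationary point, we compare the Hessian with the one obtained by replacing $N$ with $\|N\|I$.
The difference can be negative, but only through directions in which $\beta<0$, and in those directions $\beta$ rises steeply enough to compensate.
The bound in (b) does not deteriorate as $\sigma^2$ approaches the threshold.

\subsection{Above the Threshold}
Call a family of pairs $(\hat A,G^0)$ with rational entries \emph{admissible} if:
\begin{enumerate}
\item[(1)] given $P_0$, a member with at least $P_0$ nodes can be constructed in time polynomial in $P_0$;
\item[(2)] the eigenvalues of the kernels $K$ lie in a fixed compact subset of $(0,\infty)$;
\item[(3)] as $P\to\infty$, their empirical distribution converges weakly to a measure that is not a point mass.
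\end{enumerate}
Let $\kappa_*$ be the smallest point in the support of this measure.

\begin{theorem}\label{thm:hard}
Fix $L\ge2$, $\rho>0$, an admissible family, and $\sigma^2>\theta\kappa_*$.
There is $\gamma>0$ such that the following is NP-hard: given a member of the family and a rational label matrix $Y\in\mathbb Q^{P\times P}$, estimate $\cL^*$ to within $\gamma P$.
This holds even when the eigenvalues of the label kernel are confined to a fixed compact subset of $(0,\infty)$.
\end{theorem}

On these instances $|\cL^*|=O(P)$, so the order of the gap is the largest possible.
Unless $\mathrm{P}=\mathrm{NP}$, no extension of the closed form that can be evaluated in polynomial time covers all labels in this range.

The proof, in Appendix~\ref{app:hard}, has three steps.
First, placing strong labels on a subspace effectively deletes that subspace.
We use this to carve a noise matrix $nI+\eps E$ of our choosing out of the given graph.
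Second, we set the remaining labels near the value $b$ of Lemma~\ref{lem:scalar}(b).
Every direction must then choose between the two wells $s_0$ and $s_1$, and the choices together define a reflection $R$.
At order $\eps^2$, the objective is a positive multiple of $\|[R,E]-J\|_F^2$, for a matrix $J$ set by the labels.
The multiple is positive for every $n>\theta$, which is why hardness reaches all the way to the threshold.
Third, we encode Max-Cut in $J$.

\section{Examples}
The two theorems match whenever no NNGP eigenvalue lies below $\kappa_*$.

\begin{corollary}\label{cor:ex}
Fix $L\ge2$ and $\rho>0$. Take $G^0=I$ and $\hat A=\hat A_\lambda$ with $\lambda$ rational, and set
\[
\sigma_c^2=\begin{cases}
\theta\,\lambda^{2L+2}&\text{for disjoint unions of edges, with }0<\lambda<1,\\[2pt]
\theta\,\big(\tfrac{4\lambda-1}3\big)^{2L+2}&\text{for cycles, with }\tfrac14<\lambda<1.
\end{cases}
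\]
For fixed $0<\sigma^2<\sigma_c^2$, the optimum can be approximated to within $\eps$ in a number of gradient steps polynomial in $P$, $1/\eps$ and $\|G^{L+1}\|$.
For fixed $\sigma^2>\sigma_c^2$, there is $\gamma>0$ such that approximating it to within $\gamma P$ is NP-hard, with $P$ output channels and bounded $\|G^{L+1}\|$.
\end{corollary}
\begin{proof}
Here $K=\hat A_\lambda^{2L+2}$.
For disjoint edges, $\hat A_\lambda$ has eigenvalues $1$ and $\lambda$, each with multiplicity $P/2$.
For a cycle, the eigenvalues are $\lambda+(1-\lambda)(1+2\cos(2\pi j/P))/3$.
Both families are admissible, with $\kappa_{\min}\ge\kappa_*=\sigma_c^2/\theta$.
\end{proof}

For $L=2$, $\rho=1$ and $\lambda=\frac12$, the setting in which \citet{anson} checked their formula numerically, the threshold on cycles is $\sigma_c^2\approx0.00139$.
By Eq.~\eqref{eq:thetaval}, any fixed positive noise level lies in the hard range of Corollary~\ref{cor:ex} once $L$ is large enough.

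In these examples the graph convolution causes the hardness.
At $\lambda=1$ we have $N=\sigma^2I$.
Von Neumann's trace inequality then gives a minimizer of Eq.~\eqref{eq:E} that commutes with $B$, so the problem splits into $P$ scalar problems at every noise level.
This also shows why point masses are excluded in condition (3).

\section{Limitations}
Our results concern the full-rank linear model, with a Gaussian likelihood, equal hidden widths and all nodes labelled.
They do not cover the arccosine kernel, categorical likelihood or inducing points used in the benchmarks of \citet{anson}.

Theorem~\ref{thm:hard} is a worst-case statement.
It uses $\nu_{L+1}=P$ real-valued channels, and hence $\nu=\rho P$.
A full-rank label kernel is also the setting in which the noise-free closed form is positive definite, but the complexity for a bounded number of channels remains open.
We have not optimized $\gamma$ or the scale of the labels.
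We also leave open the boundary $\sigma^2=\theta\kappa_{\min}$, and the complexity between $\theta\kappa_{\min}$ and $\theta\kappa_*$ for families with outlying small eigenvalues.

\section{Conclusion and Discussion}
We have located the noise level at which the linear graph convolutional DKM stops being tractable.
On admissible families without small outliers, the loss of a unique stationary point and the onset of NP-hardness occur at the same value, and that value is determined by a one-node calculation.

The relevant quantity is the ratio of the noise variance to the bottom of the NNGP spectrum.
Repeated graph convolution shrinks that part of the spectrum, so the noise-free solution becomes a less reliable guide to tractability as depth increases.
It would be interesting to know whether a similar threshold exists for nonlinear kernels, and whether hardness persists for labels drawn from a natural distribution.

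\begin{thebibliography}{99}
\bibitem[Aitchison(2020)]{aitchison} L.~Aitchison. Why bigger is not always better: on finite and infinite neural networks. \emph{ICML}, 2020.
\bibitem[Anson et~al.(2025)]{anson} B.~Anson, E.~Milsom and L.~Aitchison. Flexible infinite-width graph convolutional neural networks. \emph{TMLR}, 2025. arXiv:2402.06525.
\bibitem[Ayral et~al.(2026)]{ayral} T.~Ayral, E.~Canc\`es, F.~M. Faulstich, L.~Lin and A.~Negre. A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. arXiv:2603.17080, 2026.
\bibitem[Bassetti et~al.(2024)]{bassetti} F.~Bassetti, M.~Gherardi, A.~Ingrosso, M.~Pastore and P.~Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260, 2024.
\bibitem[Berman and Karpinski(1999)]{berman} P.~Berman and M.~Karpinski. On some tighter inapproximability results. \emph{ICALP}, 1999.
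\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Bri\"et et~al.(2015)]{briet} J.~Bri\"et, O.~Regev and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{FOCS}, 2015.
\bibitem[Chen et~al.(2025)]{chen} P.~Chen, R.~Jiang and P.~Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344, 2025.
\bibitem[Fischer et~al.(2024)]{fischer} K.~Fischer, J.~Lindner, D.~Dahmen, Z.~Ringel, M.~Kr\"amer and M.~Helias. Critical feature learning in deep neural networks. \emph{ICML}, 2024.
\bibitem[Hanin and Zlokapa(2023)]{hanin} B.~Hanin and A.~Zlokapa. Bayesian interpolation with deep linear networks. \emph{PNAS}, 2023.
\bibitem[Harrow(2008)]{harrow} A.~W. Harrow. Quantum expanders from any classical Cayley graph expander. \emph{Quantum Information and Computation}, 2008.
\bibitem[Kipf and Welling(2017)]{kipf} T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
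\bibitem[Lai et~al.(2024)]{lai} Z.~Lai, L.-H. Lim and K.~Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.
\bibitem[Lee et~al.(2018)]{lee} J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.
\bibitem[Li and Sompolinsky(2021)]{li} Q.~Li and H.~Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. \emph{Physical Review X}, 2021.
\bibitem[Lubotzky(1994)]{lubotzky} A.~Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
\bibitem[Niu et~al.(2023)]{niu} Z.~Niu, M.~Anitescu and J.~Chen. Graph neural network-inspired kernels for Gaussian processes in semi-supervised learning. \emph{ICLR}, 2023.
\bibitem[Shu(2026)]{shu} K.~Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.
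\bibitem[Yang et~al.(2023)]{yang} A.~X. Yang, M.~Robeyns, E.~Milsom, B.~Anson, N.~Schoots and L.~Aitchison. A theory of representation learning gives a deep generalisation of kernel methods. \emph{ICML}, 2023.
\bibitem[Ziyin and Ueda(2022)]{ziyin} L.~Ziyin and M.~Ueda. Exact phase transitions in deep learning. arXiv:2205.12510, 2022.
\end{thebibliography}

\appendix
\section{The Reduced Objective and the One-Node Problem}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:reduce}}
KL divergences are invariant under invertible linear maps.
The $\ell$th KL term in Eq.~\eqref{eq:obj} is therefore the divergence between $\mathcal N(0,S_\ell)$ and $\mathcal N(0,S_{\ell-1})$.
The log-determinants telescope, leaving
\[
-2\cL=\rho\Big(\sum_{\ell=1}^L\Tr S_{\ell-1}^{-1}S_\ell-\log\det S_L-LP\Big)+\log\det(S_L+N)+\Tr B(S_L+N)^{-1}+\log\det(2\pi K).
\]
For $0<\ell<L$, the derivative in $S_\ell$ vanishes exactly when $S_{\ell+1}=S_\ell S_{\ell-1}^{-1}S_\ell$.
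Since $S_0=I$, these equations together say that $S_\ell=S_L^{\ell/L}$.
For fixed $S_L$, the sum of KL terms has compact sublevel sets, so this unique stationary point minimizes it.
Substitution gives Eq.~\eqref{eq:E}.
By the chain rule, the partial derivative of $-2\cL$ in $S_L$ at such a point equals $\nabla\cE$. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
We have
\begin{equation}\label{eq:r}
r'=\frac{\rho(s^\alpha-1)}s,\qquad r''=\frac{\rho\,(1-(1-\alpha)s^\alpha)}{s^2},\qquad r'+sr''=\rho\alpha s^{\alpha-1}>0.
\end{equation}
In particular, $r''<0$ exactly when $s^\alpha>L/(L-1)$.

(a) If $r''(s)<0$, then $n<\theta$ places $t$ below the positive root of the quadratic in Eq.~\eqref{eq:beta}, so $\beta'>0$.
If $r''(s)\ge0$ and $\beta(s)\ge0$, then
\[
\beta'=\beta/t+t(r'+tr'')\ge t(r'+sr'')>0.
\]

(b) Expanding Eq.~\eqref{eq:beta} gives
\[
s^{2-\alpha}\beta'(s)=\rho(1+\alpha)s^2+(1-\rho)s^{2-\alpha}+2\rho\alpha ns-\rho(1-\alpha)n^2+\rho n^2s^{-\alpha}.
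\]
This is strictly convex on $[1,\infty)$, because $s^2-s^{2-\alpha}$ is convex there.
It is positive at $s=1$ and for large $s$, and it is negative somewhere because $n>\theta$.
So on $[1,\infty)$ the function $\beta'$ has exactly two zeros $1<x_0<x_1$.
It is negative between them and positive elsewhere.
For $s\le1$ we have $\beta(s)\le1+n<\beta(x_1)$.

For $b\in[\beta(x_1),\beta(x_0)]$, the equation $\beta=b$ thus has one solution $s_0\le x_0$ and one solution $s_1\ge x_1$.
These are the only candidates for a minimizer of $e_b$.
The difference
\[
e_b(s_1)-e_b(s_0)=\int_{s_0}^{s_1}\frac{\beta(s)-b}{(s+n)^2}\,ds
\]
is continuous in $b$, positive at $b=\beta(x_1)$ and negative at $b=\beta(x_0)$.
It vanishes at some interior $b$, for which $s_0<x_0$ and $s_1>x_1$.
Finally, $\beta'(x_1)=0$ and $r'(x_1)>0$ force $r''(x_1)<0$, and hence $r''(s_1)<0$. \qed

\subsection{Values of the Threshold}\label{app:theta}
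Where $r''<0$, the fraction in Eq.~\eqref{eq:theta} lies between $2r'/|r''|$ and $2r'/|r''|+|r''|^{-1/2}$.
By Eq.~\eqref{eq:r}, the former exceeds $2s$.
Since $s>1$, this gives $\theta\ge1$.
For the upper bound, take $s=((L+1)/(L-1))^L\le9$.
Then $sr'=2\rho/(L-1)$ and $s^2r''=-\rho/L$, so $\theta\le s(7+\sqrt{L/\rho})$.

For $\rho=1$ and $L=2$, put $x=\sqrt s$ and $y=s/n$.
Then $\beta=x^3+2nx-n+n^2/x-n^2/x^2$.
Its derivative is negative exactly when $2/\sqrt n<\sqrt y\,(1-2y-3y^2)$, and this inequality forces $x>2$, that is, $r''<0$.
The right side is largest at $y=(2\sqrt6-3)/15$, where $1-2y-3y^2=\frac45(1-y)$.
Hence $\theta=25/(4y(1-y)^2)=(477+228\sqrt6)/16$.

\section{Proof of Theorem~\ref{thm:easy}}\label{app:easy}
\subsection{Bounds on Stationary Points}\label{app:box}
Write $\Lambda=(S+N)^{-1}$ and $\Gamma=\Lambda B\Lambda\succeq0$. Then
\begin{equation}\label{eq:grad}
\nabla\cE=r'(S)+\Lambda-\Gamma.
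\end{equation}
Suppose $\|N^{-1}\|\le\Xi$ and $\|B\|\le\Xi$.
Since $\Lambda\preceq\Xi I$ and $\Lambda\preceq S^{-1}$,
\begin{equation}\label{eq:sandwich}
r'(S)-\Xi^2S^{-1}\preceq\nabla\cE\preceq r'(S)+\Xi I.
\end{equation}
Every stationary point therefore satisfies $s_-I\preceq S\preceq s_+I$, where
\[
s_-=\min\{2^{-L},\rho/(2\Xi)\},\qquad s_+=(1+\Xi^2/\rho)^L.
\]
The lower bound does not use the assumption on $\|B\|$.

\subsection{Uniqueness}
Let $n=\|N\|=\sigma^2/\kappa_{\min}<\theta$, and let $S$ be stationary.
Work in a basis where $S=\diag(s_i)$, and put $t_i=s_i+n$.
For a function $f$, write $f[i,j]=(f(s_i)-f(s_j))/(s_i-s_j)$, read as $f'(s_i)$ when $s_i=s_j$.

Fix a symmetric $\Delta\ne0$ and let $q(X,X')=\Tr(X\Delta X'\Delta)$.
This bilinear form is symmetric, and it is nonnegative when $X,X'\succeq0$.
By the Daleckii--Krein formula~\citep[Chapter~V]{bhatia}, the second derivative of $\cE$ in direction $\Delta$ is
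\begin{equation}\label{eq:hess}
H=\sum_{i,j}r'[i,j]\,\Delta_{ij}^2-q(\Lambda,\Lambda)+2q(\Gamma,\Lambda).
\end{equation}
We show that $H>0$.

Let $\Lambda_0=\diag(1/t_i)$ and $\Gamma_0=r'(S)+\Lambda_0=\diag(\beta(s_i)/t_i^2)$, and set $F=\Lambda-\Lambda_0$.
Since $0\prec N\preceq nI$,
\[
0\preceq F\preceq\bar F:=S^{-1}-\Lambda_0=\diag\big(n/(s_it_i)\big).
\]
Stationarity gives $\Gamma=\Gamma_0+F$.
Substitute this and $\Lambda=\Lambda_0+F$ into Eq.~\eqref{eq:hess}, and use the identity
$\beta[i,j]=t_it_j\,r'[i,j]+t_ir'(s_i)+t_jr'(s_j)+1$.
The result is
\[
H=\sum_{i,j}\frac{\beta[i,j]}{t_it_j}\Delta_{ij}^2+q(\Gamma,F)+q(\Gamma_0,F).
\]
The middle term is nonnegative.
The last is at least $-q(\Gamma_0^-,\bar F)$, where superscripts $\pm$ denote positive and negative parts.
With $\psi(s)=s\beta^-(s)/(s+n)$, we obtain
\begin{equation}\label{eq:coef}
H\ge\sum_{i,j}\frac{c_{ij}}{t_it_j}\Delta_{ij}^2,\qquad c_{ij}=\beta[i,j]-\frac{n\,(\psi(s_i)+\psi(s_j))}{2s_is_j}.
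\end{equation}

We need two monotonicity facts.
First, by Lemma~\ref{lem:scalar}(a), once $\beta$ is nonnegative it increases strictly from then on.
Second, $r'(S)+S^{-1}\succeq\Gamma\succeq0$, so every $s_i$ lies in the interval $\mathcal I=\{s>0:\rho(1-s^\alpha)\le1\}$.
The function $\psi$ is the positive part of $\rho(1-s^\alpha)(s+n)-s$, whose derivative
\[
\rho(1-s^\alpha)-1-\rho\alpha s^{\alpha-1}(s+n)
\]
is negative on $\mathcal I$.

Now $\beta=\beta^+-(1+n/s)\psi$.
For $s_i<s_j$, the product rule for divided differences gives
\[
c_{ij}=\beta^+[i,j]-\Big(1+\frac n{2s_i}+\frac n{2s_j}\Big)\psi[i,j].
\]
Here $\beta^+[i,j]\ge0$ and $\psi[i,j]\le0$.
The first inequality is strict if $\beta(s_i)\ge0$, and the second is strict otherwise.
For $s_i=s_j$, we have $c_{ij}=\beta'(s_i)>0$ if $\beta(s_i)\ge0$, and $c_{ij}=-(1+n/s_i)\psi'(s_i)>0$ otherwise.
So all $c_{ij}$ are positive, and $H>0$.

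Every stationary point is thus a nondegenerate local minimum.
Sublevel sets are compact, so each gradient flow trajectory converges to one of these points.
Their basins of attraction are open and disjoint, and they cover the connected cone of positive definite matrices.
There is therefore only one basin, which proves (a).

For (c), diagonalize $N$ with first entry $n=\|N\|>\theta$.
Take $B=\diag(b,0,\dots,0)$, with $b$ from Lemma~\ref{lem:scalar}(b).
By Eq.~\eqref{eq:grad}, a diagonal $S$ is stationary if each entry minimizes its own one-node problem.
There are two choices for the first entry.

\subsection{Gradient Descent}\label{app:gd}
Assume $\eps\le1$.
Set $\Xi=2+\|N^{-1}\|+\|B\|$ and $\xi=\eps/(\Xi P)$.
Run gradient descent on $\cE(\,\cdot\,;N,B+\xi I)$ from $S=I$ with constant step size $\eta$, and stop once
\begin{equation}\label{eq:stop}
\|(S+N)\,\nabla\cE\,(S+N)\|\le\xi.
\end{equation}

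\paragraph{Termination.}
For some $\eta=1/\mathrm{poly}(\Xi)$, the functions $s-\eta(r'(s)+\Xi)$ and $s-\eta(r'(s)-\Xi^2/s)$ are increasing on $[s_-,s_+]$.
The first is at least $s_-$ at $s_-$, and the second equals $s_+$ at $s_+$.
By Eq.~\eqref{eq:sandwich}, the iterates stay in the convex set $s_-I\preceq S\preceq s_+I$.
On this set, Eq.~\eqref{eq:hess} is bounded in absolute value by $\mathrm{poly}(\Xi)\|\Delta\|_F^2$, and $\cE$ varies by at most $P\,\mathrm{poly}(\Xi)$.
After shrinking $\eta$ by a further polynomial factor, each step lowers $\cE$ by at least $\frac\eta2\|\nabla\cE\|_F^2$.
Since $\|S+N\|\le s_++\theta$, Eq.~\eqref{eq:stop} holds after $\mathrm{poly}(P,\Xi,1/\eps)$ steps.

\paragraph{Correctness.}
Let $B'=B+\xi I+(S+N)\,\nabla\cE\,(S+N)$, so that $B\preceq B'\preceq B+2\xi I$.
By Eq.~\eqref{eq:grad}, the final iterate is exactly stationary for $\cE(\,\cdot\,;N,B')$.
By part (a), it is the global minimizer of that function. Hence
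\[
\cE(S;N,B)\le\cE(S;N,B')=V(N,B')\le V(N,B)+2\xi\Xi P=V(N,B)+2\eps.
\]
Lemma~\ref{lem:reduce} converts $S$ into Gram matrices with $\cL\ge\cL^*-\eps$.
Since $\|N^{-1}\|=\|K\|/\sigma^2$ and $\|B\|\le\|G^{L+1}\|/\kappa_{\min}$, this proves (b). \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
In this appendix, implied constants never depend on matrix dimensions.
Matrix-valued error terms are measured in operator norm unless stated otherwise.
A \emph{reflection} is a symmetric matrix $R$ with $R^2=I$.

\subsection{Strong Labels Delete a Subspace}
\begin{lemma}\label{lem:compress}
Fix $\Xi\ge1$. There is a function $v(\omega)$ with the following property.
Split $\mathbb R^P=\mathbb R^p\oplus\mathbb R^{P-p}$, and suppose $\Xi^{-1}I\preceq N\preceq\Xi I$ and $0\preceq B_1\preceq\Xi I_p$. Then
\[
V(N,B_1\oplus\omega I)=V(N_{11},B_1)+(P-p)\,v(\omega)+o(1)\,P
\]
as $\omega\to\infty$, uniformly in $P$, $p$, $N$ and $B_1$.
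\end{lemma}
\begin{proof}
For $a\in\{0,\Xi\}$, let
\[
v_a(\omega)=\min_{s\ge s_-}\Big\{r(s)+\log s+\frac\omega{s+a}\Big\},
\]
and put $v=v_0$.
Trying $s=\sqrt\omega$ shows that $v_a=O(\sqrt\omega)$, so the minimizers tend to infinity.
Since $r'(s)+1/s\to0$, shifting the minimizer for $v_\Xi$ by $\Xi$ gives $v\le v_\Xi+o(1)$.

\emph{Upper bound.}
Take $S=T\oplus sI$, where $T$ is optimal for $(N_{11},B_1)$ and $s$ attains $v$.
Block inversion gives $\Lambda_{11}=(T+N_{11})^{-1}+O(1/s)$, and $\Lambda\preceq S^{-1}$ gives $\Lambda_{22}\preceq I/s$.
Fischer's inequality gives
\[
\log\det(S+N)\le\log\det(T+N_{11})+(P-p)\log(s+\Xi).
\]
Substituting these into Eq.~\eqref{eq:E} proves the upper bound.

\emph{Lower bound.}
Let $S$ be optimal, and let $\Pi$ project onto the second summand.
By Appendix~\ref{app:box}, $S\succeq s_-I$.
As $r'$ is bounded on $[s_-,\infty)$, stationarity gives
\[
\omega\Lambda\Pi\Lambda\preceq\Gamma=r'(S)+\Lambda=O(1).
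\]
So $\Lambda\Pi=O(\omega^{-1/2})$, and also $S^{-1}\Pi=(I+S^{-1}N)\Lambda\Pi=O(\omega^{-1/2})$.
In terms of the Schur complement $T=S_{11}-S_{12}S_{22}^{-1}S_{21}$, this says
\[
S^{-1}=(T^{-1}\oplus0)+O(\omega^{-1/2}).
\]
The maps $\Omega\mapsto\Omega(I+N\Omega)^{-1}=N^{-1}-N^{-1}(\Omega+N^{-1})^{-1}N^{-1}$ and $\Omega\mapsto P^{-1}\log\det(I+N\Omega)$ are $O(1)$-Lipschitz on $\Omega\succeq0$.
Evaluate them at $S^{-1}$ and at $T^{-1}\oplus0$, and use $\det S=\det T\det S_{22}$. This gives
\begin{align*}
\Lambda_{11}&=(T+N_{11})^{-1}+O(\omega^{-1/2}),\\
\log\det(S+N)&=\log\det(T+N_{11})+\log\det S_{22}+O(P\omega^{-1/2}).
\end{align*}
We also have $\Lambda_{22}\succeq(S_{22}+N_{22})^{-1}\succeq(S_{22}+\Xi I)^{-1}$.

Finally, $S=XX^T$ for a block triangular $X$ with diagonal blocks $T^{1/2}$ and $S_{22}^{1/2}$.
Weyl's majorant theorem~\citep[Chapter~II]{bhatia} says that, for any positive exponent, the power sum of the moduli of the eigenvalues of $X$ is at most that of its singular values.
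With exponent $2\alpha$, it yields $\Tr r(S)\ge\Tr r(T)+\Tr r(S_{22})$.
Adding up,
\[
\cE(S;N,B_1\oplus\omega I)\ge\cE(T;N_{11},B_1)+(P-p)\,v_\Xi(\omega)-O(P\omega^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Expansion Around the Double Well}
\begin{lemma}\label{lem:well}
Fix $n>\theta$, and take $b$ from Lemma~\ref{lem:scalar}(b).
There are constants $c,c_1,c_2$ and $\chi>0$, depending only on $n,\rho,L$, such that the following holds.
Let $E$ be symmetric and $J$ antisymmetric, both $p\times p$, and put
\[
B_\eps=bI+\eps cE+\eps^2M,\qquad M=c_1E^2+c_2[J,E].
\]
Then, as $\eps\to0^+$,
\[
V(nI+\eps E,B_\eps)=V_0+\chi\eps^2\min_{\text{reflections }R}\|[R,E]-J\|_F^2+O(\eps^3p).
\]
Here $V_0$ is a fixed linear combination of $p$, $\eps\Tr E$, $\eps^2\Tr E^2$ and $\eps^2\|J\|_F^2$.
The error is uniform when $\|E\|$ and $\|J\|$ are bounded.
\end{lemma}
\begin{proof}
Change variables to $Z=(S+nI)^{-1}$, so that $0\prec Z\prec I/n$.
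Let $z_a=1/(s_a+n)$ for $a=0,1$, and define
\begin{gather*}
\delta=z_1-z_0,\qquad c=b(z_0+z_1)-1,\\
f(z)=e_b(1/z-n)-\min e_b,\qquad g(z)=-b(z-z_0)(z-z_1).
\end{gather*}
Uniformly in $S$,
\begin{align*}
(S+nI+\eps E)^{-1}&=Z-\eps ZEZ+\eps^2ZEZEZ+O(\eps^3),\\
\log\det(S+nI+\eps E)&=-\log\det Z+\eps\Tr EZ-\tfrac12\eps^2\Tr EZEZ+O(\eps^3p).
\end{align*}
Since $(1+c)z-bz^2=g(z)+bz_0z_1$, it follows that
\begin{equation}\label{eq:expand}
\cE=p\min e_b+\eps bz_0z_1\Tr E+\Tr f(Z)+\eps\Tr Eg(Z)+\eps^2Q(Z)+O(\eps^3p),
\end{equation}
where $Q(Z)=\Tr MZ-(c+\frac12)\Tr EZEZ+b\Tr EZEZ^2$.

With $t=1/z=s+n$, we have $f'(z)=b-\beta(s)$ and $f''(z)=t^2\beta'(s)$.
So $f''(z_a)>0$, and we may define $w_a=b^2\delta^2/(2f''(z_a))>0$.
At either well $b=\beta(s)$, and Eq.~\eqref{eq:beta} gives
\[
b^2-f''=t^4(r'^2-r'').
\]
This is positive at $s_1$, because $r''(s_1)<0$. Hence
\begin{equation}\label{eq:w}
w_1>\delta^2/2.
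\end{equation}

\emph{Eliminating the eigenvalues.}
Work in an eigenbasis of $Z$.
Write its $i$th eigenvalue as $\zeta_i=z_{a(i)}+\xi_i$, where $z_{a(i)}$ is the nearer well.
Let $\Pi_a$ project onto the coordinates with $a(i)=a$, and let $\bar Z=z_0\Pi_0+z_1\Pi_1$.
Then $|Q(Z)-Q(\bar Z)|\le C\sum_i|\xi_i|$ for a constant $C$.
We claim that
\begin{equation}\label{eq:scalarbound}
f(\zeta_i)+\eps E_{ii}\,g(\zeta_i)-C\eps^2|\xi_i|\ge-\eps^2w_{a(i)}E_{ii}^2-O(\eps^3).
\end{equation}
The function $f\ge0$ has just two zeros, both nondegenerate, and diverges at both ends of $(0,1/n)$.
So $f(\zeta_i)$ is at least a constant times $\xi_i^2$, while $g(\zeta_i)=O(|\xi_i|)$.
The left side of Eq.~\eqref{eq:scalarbound} is therefore nonnegative unless $\xi_i=O(\eps)$.
In that case it equals
\[
\tfrac12f''(z_{a(i)})\xi_i^2+\eps E_{ii}\,g'(z_{a(i)})\xi_i+O(\eps^3).
\]
Completing the square, with $g'(z_a)^2=b^2\delta^2$, proves the claim.

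We have $\sum_{i:a(i)=a}E_{ii}^2\le\|\Pi_aE\Pi_a\|_F^2$.
So the three $Z$-dependent terms of Eq.~\eqref{eq:expand} sum to at least $\eps^2\Phi-O(\eps^3p)$, where
\[
\Phi=Q(\bar Z)-\sum_aw_a\|\Pi_aE\Pi_a\|_F^2.
\]
Conversely, take any complementary orthogonal projections $\Pi_0,\Pi_1$.
Choose a basis of each range that diagonalizes $\Pi_aE\Pi_a$, and set $\xi_i=-\eps E_{ii}\,g'(z_a)/f''(z_a)$.
This attains $\eps^2\Phi+O(\eps^3p)$.
It remains to minimize $\Phi$ over the projections.

\emph{Identifying the cost.}
We have
\[
Q(\bar Z)=\Tr M\bar Z+\sum_{a,a'}h_{aa'}\|\Pi_aE\Pi_{a'}\|_F^2,\qquad h_{aa'}=z_az_{a'}\big(\tfrac b2(z_a+z_{a'})-c-\tfrac12\big),
\]
and $\|\Pi_aE\Pi_a\|_F^2=\Tr\Pi_aE^2-\|\Pi_0E\Pi_1\|_F^2$.
Moreover,
\[
2h_{01}-h_{00}-h_{11}=\big(c+\tfrac12-b(z_0+z_1)\big)\delta^2=-\delta^2/2.
\]
Therefore
\[
\Phi=\Tr M\bar Z+\sum_a(h_{aa}-w_a)\Tr\Pi_aE^2+8\chi\|\Pi_0E\Pi_1\|_F^2,\qquad 8\chi:=w_0+w_1-\delta^2/2.
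\]
By Eq.~\eqref{eq:w}, $\chi>0$.

Put $R=\Pi_1-\Pi_0$, so that $\|[R,E]\|_F^2=8\|\Pi_0E\Pi_1\|_F^2$.
Up to fixed multiples of $\Tr E^2$ and $\Tr M=c_1\Tr E^2$,
\[
\Phi=\chi\|[R,E]\|_F^2+\tfrac12\Tr R(\delta M+hE^2),\qquad h=h_{11}-w_1-h_{00}+w_0.
\]
Choose $c_1=-h/\delta$ and $c_2=-4\chi/\delta$.
The last term becomes $-2\chi\Tr R[J,E]=-2\chi\langle[R,E],J\rangle$.
Completing the square proves the lemma.
\end{proof}

\subsection{Rounding to Block-Diagonal Reflections}
From now on $p=9m$, and $E=\bigoplus_{a=1}^9aI_m$.
Let $D=\bigoplus_{a=1}^9D_a$ range over block-diagonal reflections, and write $X_D=\frac12(X+DXD)$.
The map $X\mapsto X_D$ is an orthogonal projection, and it commutes with $X\mapsto[X,E]$.

\begin{lemma}\label{lem:round}
Let $J$ be antisymmetric with zero diagonal blocks. For $0<\eta\le1$,
\[
\min_R\|[R,E]-\eta J\|_F^2=\eta^2\min_D\|J_D\|_F^2+O(\eta^3p),
\]
where the implied constant depends only on a bound for $\|J\|$.
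\end{lemma}
\begin{proof}
Given $D$, let $X$ have zero diagonal blocks and off-diagonal blocks $X_{aa'}=(J-J_D)_{aa'}/(a'-a)$.
Then $X$ is symmetric, anticommutes with $D$, and satisfies $[X,E]=J-J_D$.
So
\[
R=(D+\eta X)(I+\eta^2X^2)^{-1/2}=D+\eta X+O(\eta^2)
\]
is a reflection with $[R,E]-\eta J=-\eta J_D+O(\eta^2)$.
This proves the upper bound.

Now let $R$ be optimal.
Comparison with $I$ shows that $\|[R,E]\|_F\le2\eta\|J\|_F$.
Let $R_0$ be the block-diagonal part of $R$, and let $D=\operatorname{sign}(R_0)$, with $\operatorname{sign}(0)=1$.
Put $X=R-D$.
Since $\|R_0\|\le1$,
\[
\|X\|_F^2=2p-2\Tr|R_0|\le2p-2\|R_0\|_F^2=2\|R-R_0\|_F^2\le2\|[R,E]\|_F^2=O(\eta^2p).
\]
From $R^2=D^2=I$ we get $X_D=-\frac12DX^2$, which has trace norm $O(\eta^2p)$.
Hence $\langle[R,E],J_D\rangle=\langle[X_D,E],J_D\rangle=O(\eta^2p)$, and
\[
\|\eta J-[R,E]\|_F^2\ge2\langle\eta J-[R,E],\eta J_D\rangle-\eta^2\|J_D\|_F^2=\eta^2\|J_D\|_F^2-O(\eta^3p).\qedhere
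\]
\end{proof}

\subsection{Encoding Max-Cut}
For a cubic graph $\mathcal H$ on $k$ vertices, let $u(\mathcal H)$ be the smallest fraction of edges left uncut by a bipartition.
We use two published results.
\begin{enumerate}
\item[(F1)] There is $\gamma_0>0$ such that estimating $u(\mathcal H)$ to within $\gamma_0$ is NP-hard~\citep{berman}.
\item[(F2)] For primes $q$, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_q)$ with generators $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ are expanders, by Selberg's theorem~\citep[Section~4.4]{lubotzky}. Equivalently, in any orthogonal representation, every vector $x$ is within $C\max_j\|g_jx-x\|$ of its group average, for an absolute constant $C$.
\end{enumerate}

\begin{lemma}\label{lem:cut}
Let $q$ be a prime with $d=q+1\ge2k$, let $m=kd$, and let $W\ge1$ be an integer.
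In time polynomial in $m$ and $\log W$, one can construct an antisymmetric $J$ with zero diagonal blocks and $\|J\|=O(W)$ such that
\[
\frac1p\min_D\|J_D\|_F^2=\tfrac23u(\mathcal H)+O(W^{-1}+d^{-1/2}),
\]
with absolute implied constants.
\end{lemma}
\begin{proof}
Identify $\mathbb R^m$ with $\mathbb R^k\otimes\mathbb R^d$, and write $\|X\|_2=\|X\|_F/\sqrt m$.

\emph{Matrices that force a vertex labelling.}
The group $\mathrm{SL}_2(\mathbb F_q)$ permutes the $d$ points of the projective line 2-transitively.
For $j=1,2$, let $U_j$ be $I_k$ tensored with the permutation matrix of $g_j$.
Take $k$ rows of a Sylvester--Hadamard matrix of order in $(d/2,d]$, and pad them with ones.
This gives $h_1,\dots,h_k\in\{\pm1\}^d$ with $\|h_i-h_j\|^2\ge d$ for $i\ne j$.
Let $U_3=\bigoplus_i\diag(h_i)$ and $U_4=I$.

Suppose an $m\times m$ reflection $T$ satisfies $\|[T,U_j]\|_2\le\xi$ for $j=1,2,3$.
We claim that
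\begin{equation}\label{eq:rigid}
\|T-\diag(x)\otimes I\|_2=O(\xi+d^{-1/2})\quad\text{for some }x\in[-1,1]^k.
\end{equation}
By (F2), applied to the action by conjugation, $T$ is within $O(\xi)$ of its group average in $\|\cdot\|_2$.
By 2-transitivity, this average is $X\otimes(I-\Pi)+X'\otimes\Pi$, where $\Pi=\mathbf 1\mathbf 1^T/d$ and $\|X\|,\|X'\|\le1$.
It is thus within $2d^{-1/2}$ of $X\otimes I$.
It follows that $\|[X\otimes I,U_3]\|_2=O(\xi+d^{-1/2})$.
Taking $x_i=X_{ii}$, we have
\[
\|[X\otimes I,U_3]\|_F^2=\sum_{i,j}X_{ij}^2\|h_i-h_j\|^2\ge\|(X-\diag(x))\otimes I\|_F^2,
\]
which proves Eq.~\eqref{eq:rigid}.

\emph{The matrix $J$.}
By K\"onig's theorem, the adjacency matrix of $\mathcal H$ is a sum of three permutation matrices $A_1,A_2,A_3$.
They can be found by bipartite matching, and their permutations $\pi_j$ have no fixed points.
The nonzero blocks of $J$ above the diagonal are
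\[
J_{a8}=WI\quad(a\le7),\qquad J_{a9}=WU_a\quad(a\le4),\qquad J_{4,4+j}=A_j\otimes I\quad(j\le3).
\]
Then $\|J_D\|_F^2=2m\Psi(D)$, where
\[
\Psi(D)=\tfrac14\sum_{a<a'}\|D_aJ_{aa'}+J_{aa'}D_{a'}\|_2^2.
\]
It suffices to show that $\min_D\Psi=3u(\mathcal H)+O(W^{-1}+d^{-1/2})$.

Since the $D_a$ are reflections, the three terms of $\Psi$ that do not involve $W$ sum to
\begin{equation}\label{eq:soft}
\frac12\sum_{j=1}^3\Big(1+\frac1m\Tr D_4(A_j\otimes I)D_{4+j}(A_j\otimes I)^T\Big).
\end{equation}
Replacing $D_4,\dots,D_7$ by $\diag(x)\otimes I$ turns this expression into
\[
\Psi_0(x)=\frac1{2k}\sum_{j=1}^3\sum_{i=1}^k\big(1+x_ix_{\pi_j(i)}\big).
\]
On $\{\pm1\}^k$, this is three times the fraction of uncut edges.
As $\Psi_0$ is multilinear, its minimum over $[-1,1]^k$ is $3u(\mathcal H)$.

For the upper bound, take an optimal $x\in\{\pm1\}^k$.
Set $D_a=\diag(x)\otimes I$ for $a\le7$, and $D_8=D_9=-D_1$.
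Every term involving $W$ vanishes, so $\Psi=3u(\mathcal H)$.

For the lower bound, an optimal $D$ has $\Psi\le3$.
The terms involving $W$ then show that, up to errors $O(1/W)$ in $\|\cdot\|_2$,
\[
D_1=\dots=D_7=-D_8,\qquad D_9=-D_4,\qquad [D_4,U_j]=0\quad(j\le3).
\]
By Eq.~\eqref{eq:rigid}, $D_4,\dots,D_7$ are all within $O(W^{-1}+d^{-1/2})$ of one matrix $\diag(x)\otimes I$.
By Cauchy--Schwarz, Eq.~\eqref{eq:soft} is then at least $\Psi_0(x)-O(W^{-1}+d^{-1/2})$.
The remaining terms of $\Psi$ are nonnegative.
\end{proof}

\subsection{Completing the Reduction}
Since the limiting spectrum is not a point mass, we can choose $\kappa_*<\kappa_1<\kappa_2$ below the top of its support, with $\theta\kappa_1<\sigma^2$.
By weak convergence, there is $\tau>0$ such that, for all large members of the family, $N$ has at least $\tau P$ eigenvalues above $\sigma^2/\kappa_1$ and at least $\tau P$ below $\sigma^2/\kappa_2$.
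Fix $n$ with
\[
\max\{\theta,\sigma^2/\kappa_2\}<n<\sigma^2/\kappa_1.
\]

Given a cubic graph $\mathcal H$ on $k$ vertices, construct a member of the family with $P\ge C_0k^2$ nodes, for a large constant $C_0$.
By Bertrand's postulate, there is a prime $q$ such that $p=9k(q+1)$ lies in $[\tau P/3,\tau P]$.
By taking $C_0$ large, we ensure that $d=q+1$ exceeds both $2k$ and any required constant.
Build $J$ as in Lemma~\ref{lem:cut}.

Pair $p$ eigenvectors of $N$ from the upper group with $p$ from the lower group.
For small $\eps$, each number $n+\eps a$ with $1\le a\le9$ lies strictly between the two groups.
So the plane spanned by each pair contains a unit vector with that Rayleigh quotient.
These planes are mutually orthogonal and invariant under $N$.
Choosing one vector from each and extending to an orthonormal basis, we obtain
\[
N_{11}=nI+\eps E.
\]
In this basis set $B=B_\eps\oplus\omega I$, where $B_\eps$ is given by Lemma~\ref{lem:well} with $\eta J$ in place of $J$.

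The value $V$ is unchanged by an orthogonal change of basis.
Lemmas~\ref{lem:compress}--\ref{lem:cut} therefore give
\[
\frac{V(N,B)-V_0-(P-p)v(\omega)}{\chi\eps^2\eta^2p}
=\tfrac23u(\mathcal H)+O(W^{-1}+d^{-1/2})+O_W(\eta)+O_W\Big(\frac\eps{\eta^2}\Big)+\frac{o(1)}{\eps^2\eta^2},
\]
where $o(1)\to0$ as $\omega\to\infty$.
Choose $W$ and $C_0$ large, then $\eta$ small, then $\eps$ small, and then $\omega$ large, so that the errors total at most $\gamma_0/6$.
None of these constants depends on $\mathcal H$.

Take $Y=\sqrt P\,K^{1/2}B^{1/2}$.
Its label kernel is $K^{1/2}BK^{1/2}$, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$.
By Lemma~\ref{lem:reduce}, $V(N,B)=-2\cL^*-\log\det(2\pi K)$.
Set
\[
\gamma=\chi\eps^2\eta^2\tau\gamma_0/36.
\]
An estimate of $\cL^*$ to within $\gamma P$ then determines $\frac23u(\mathcal H)$ to within $\gamma_0/3$, and hence $u(\mathcal H)$ to within $\gamma_0/2$.

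It remains to account for finite precision.
While $\|N^{-1}\|$ and $\|B\|$ are bounded, $\cE(S;N,B)/P$ is $O(1)$-Lipschitz in $(N,B)$ in operator norm, uniformly in $S$.
The same is therefore true of $V/P$.
So it suffices to carry out the construction to a small constant accuracy in operator norm.
The finitely many real constants can be replaced by fixed rationals.
The eigendecomposition of $N$ can be replaced by that of a nearby matrix.
This decomposition, the square roots and $\log\det K$ can all be approximated in polynomial time.
We obtain a rational $Y$ for which the total error in $u(\mathcal H)$ is below $\gamma_0$, and (F1) completes the proof. \qed

\end{document}
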